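\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kg}{k_{\rm gcv}}

\title{A short proof of the error bound for generalized cross-validation
with spectral cut-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-asymptotic error bound of Jahn and Kirilin for
spectral cut-off with generalized cross-validation. A comparison of two values
of the cross-validation functional is an $F$-test with critical value between
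$2$ and $3$. We apply this to the selected index and one fixed reference index.
The lower value rules out overfitting, and the upper value limits the cost of
underfitting. No estimate of the prediction error is needed. The resulting bound
is stronger than the original one, and its confidence level does not depend on
the weak oracle.
\end{abstract}

\noindent{\it Keywords\/}: statistical inverse problems, generalized
cross-validation, spectral cut-off, oracle inequality

\section{Introduction}

Generalized cross-validation (GCV) selects a regularization parameter from the
data alone, with no information on the noise level. It goes back to Craven and
Wahba \cite{CW} for smoothing splines and to Wahba \cite{Wahba} for operator
equations, and Vogel \cite{Vogel} adapted it to spectral cut-off. Its place
among other selection criteria is described by Arlot \cite[Section 6.3]{Arlot}.

For ill-posed problems, much of the classical theory concerns the minimizer of
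the expected GCV functional, see \cite{Vogel} and Lukas \cite{Lukas}. The index
that one actually computes is random. Li \cite{Li} proved its asymptotic
optimality for prediction, and Jahn and Kirilin \cite[Theorem 2.1]{JK},
extending the preprint \cite{Jahn23}, obtained a non-asymptotic bound for its
reconstruction error. Theirs is the only proof of this bound that we know of.
It controls the noise on a large family of index blocks, and then compares the
selected index with a weak oracle in two separate chains of estimates, one for
the index and one for the prediction bias. Finally it transfers the result to
the solution space by means of a second, strong oracle. Such pairs of oracles
also underlie the work of Blanchard, Hoffmann and Rei\ss{} \cite{BHR} on early
stopping.

In this article one identity replaces both chains. It says that GCV prefers the
larger of two indices exactly when the mean square of the data between them
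exceeds the mean square of the remaining data by a certain factor, which lies
between $2$ and $3$. We compare the selected index with a reference index beyond
the strong oracle. It cannot be much larger, since both mean squares would then
be close to the noise variance. If it is smaller, the identity directly bounds
the distance between the two \emph{estimators}. The weak oracle, the prediction
bias and the transfer step thus drop out, as does the control of noise blocks
that start at small indices.

The individual tools are known. Reading selection criteria as $F$-tests is
classical, see S\"oderstr\"om \cite{Sod} and Ter\"asvirta and Mellin \cite{TM}.
Bounding the distance to a reference estimator is the device familiar from
Lepskii's method \cite{Lep}. From \cite{JK} we keep the aim of bounding the index
by a multiple of an oracle, the separation of signal and noise on a block, and
the use of Doob's maximal inequality as in Jahn \cite[Proposition 4.1]{Jahn22}.
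Everything we use is proved below.

One hypothesis has to be made explicit. The proof in \cite{JK} treats the noise
coefficients in the singular basis as i.i.d., and we work in the same model. The
appendix shows that the statement of \cite{JK} is false if this is simply
omitted, and gives a version of the bound that does not need it.

\section{Setting and main result}

Let $K:X\to Y$ be a compact operator between real Hilbert spaces, and let $P_m$
be a bounded linear measurement operator such that $K_m:=P_mK:X\to\R^m$ has rank
$m$. We want to recover $f^\dagger\in X$ from
\[
  g_m^\delta=K_mf^\dagger+\delta\,(\varepsilon_i)_{i=1}^m ,
\]
where $\delta>0$ and the $\varepsilon_i$ are i.i.d.\ with mean zero and variance
one. As $m$ is fixed, we mostly suppress it. Let $(\sigma_j,v_j,u_j)_{j=1}^m$ be
a singular system of $K_m$, so that $K_mv_j=\sigma_ju_j$ and
$\sigma_1\ge\dots\ge\sigma_m>0$. In these coordinates the data are
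\[
  y_j:=(g_m^\delta,u_j)=\sigma_jx_j+\delta z_j,\qquad
  x_j:=(f^\dagger,v_j),\qquad z_j:=\bigl((\varepsilon_i)_{i=1}^m,u_j\bigr).
\]
We write $\Pi f^\dagger:=\sum_{j=1}^mx_jv_j$ for the projection of $f^\dagger$
onto $\mathcal N(K_m)^\perp$. Outside the appendix we assume that
\begin{equation}\label{noise}
  z_1,\dots,z_m\ \text{ are i.i.d.\ with the law of }\varepsilon_1 .
\end{equation}
This holds for Gaussian noise and every $K_m$, and for every noise law if one
discretizes along the singular vectors of $K$. In \cite{JK} it enters in the
proof of Proposition 4.1, where $z_j$ is identified with $\varepsilon_j$.

The spectral cut-off estimators and the GCV functional are
\[
  f_k^\delta:=\sum_{j=1}^k\frac{y_j}{\sigma_j}v_j,\qquad
  \Psi(k):=\Bigl(1-\frac km\Bigr)^{-2}\sum_{j=k+1}^my_j^2 ,
\]
and $\kg$ is any minimizer of $\Psi$ among the integers $0\le k\le m/2$.
Following \cite{JK}, define the strong oracle
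\[
  s:=\max\Bigl\{0\le k\le m:\ \frac{k\delta^2}{\sigma_k^2}\le
  \sum_{j=k+1}^mx_j^2\Bigr\},
\]
where $k=0$ is always admitted, and put
\[
  p_\varepsilon(n):=\frac3\varepsilon\,
  \E\Bigl|\frac1n\sum_{j=1}^n(\varepsilon_j^2-1)\Bigr|,
  \qquad n\in\N,\quad 0<\varepsilon\le\frac1{12}.
\]
By the law of large numbers, $p_\varepsilon(n)\to0$ as $n\to\infty$.

\begin{theorem}\label{main}
For every $f^\dagger\in X$ and all integers $r,n$ with $s<r\le m/2$ and
$1\le n\le r$,
\[
  \Prob\left(\|f^\delta_{\kg}-\Pi f^\dagger\|\le
  \frac{9\sqrt r\,\delta}{\sigma_{\min\{72r,m\}}}\right)\ge1-p_{1/12}(n).
\]
\end{theorem}

The reference index $r$ is free, so one can trade accuracy for confidence. The
choice $r=s+1$ gives the main theorem of \cite{JK} with its original constants.
That theorem is phrased in terms of the weak oracle
$t_m^\delta:=\max\{0\le k\le m: k\delta^2\le\sum_{j=k+1}^m\sigma_j^2x_j^2\}$.

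\begin{corollary}[{\cite[Theorem 2.1]{JK}}]\label{corJK}
Let $0<\varepsilon\le1/12$ and
$L_s:=\sqrt{1+\varepsilon}/\varepsilon+\sqrt{34\varepsilon+36}$. If $t\in\N$ and
$m/2\ge s\ge t_m^\delta\ge t$, then
\begin{equation}\label{JKbound}
  \Prob\left(\|f^\delta_{\kg}-\Pi f^\dagger\|\le
  \frac{L_s\sqrt s\,\delta}{\sigma_{s/\varepsilon^2}}\right)
  \ge1-p_\varepsilon\Bigl(\frac23\,\frac{\varepsilon}{1+\varepsilon}\,t\Bigr).
\end{equation}
\end{corollary}

Here the index of $\sigma$ and the argument of $p_\varepsilon$ may be rounded to
positive integers in either direction. As usual $\sigma_j=0$ for $j>m$, in which
case the error bound is $+\infty$; see Remark \ref{rem} for another convention.

For polynomially ill-posed problems we also recover order optimality, as in
\cite[Corollary 2.2]{JK} but with a different constant.

\begin{corollary}\label{corOr}
Let $q,c_q,C_q>0$ satisfy $c_qj^{-q}\le\sigma_j^2\le C_qj^{-q}$ for $j\le m$, and
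put $L:=162\cdot144^q(q+1)C_q/c_q$. If $1\le s\le m/2-1$, then
\[
  \Prob\Bigl(\|f^\delta_{\kg}-f^\dagger\|^2\le
  L\min_{0\le k\le m}\E\|f_k^\delta-f^\dagger\|^2\Bigr)\ge1-p_{1/12}(s+1).
\]
\end{corollary}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Put $S_l:=\sum_{j=1}^lz_j^2$. The argument is deterministic on the event
\[
  \Omega_r:=\bigl\{|S_l-l|\le l/36\ \text{ for all }r\le l\le m\bigr\}.
\]
Its probability is bounded by Doob's inequality for sample means, whose standard
proof we include.

\begin{proposition}\label{doob}
For $1\le n\le r\le m$ we have $\Prob(\Omega_r)\ge1-p_{1/12}(n)$.
\end{proposition}

\begin{proof}
Let $M_l:=S_l/l-1$, and let $A_l$ be the event that $l$ is the largest index in
$\{r,\dots,m\}$ with $|M_l|>1/36$. The variable
$\xi_l:=\chi_{A_l}\operatorname{sign}M_l$ is symmetric in $z_1,\dots,z_l$, so by
\eqref{noise} the value $\E[\xi_lz_j^2]$ is the same for all $j\le l$. Hence
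\[
  \tfrac1{36}\Prob(A_l)\le\E[\xi_lM_l]=\E[\xi_lM_n]\le\E[\chi_{A_l}|M_n|].
\]
The $A_l$ partition the complement of $\Omega_r$, and summing over $l$ gives the
claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\rho(a,b):=\bigl(\frac1{b-a}\sum_{j=a+1}^by_j^2\bigr)^{1/2}$ be the root
mean square of the data on the block $a<j\le b$. For $0\le a<b\le m/2$ put
$h:=\frac{b-a}{m-b}\in(0,1]$. Since $(m-a)^2/(m-b)^2=1+h(2+h)$, we have
\begin{equation}\label{test}
  \Psi(a)-\Psi(b)=\frac{m^2(b-a)}{(m-a)^2}
  \Bigl(\rho(a,b)^2-(2+h)\,\rho(b,m)^2\Bigr).
\end{equation}
This is the $F$-test, with critical value $2+h\in(2,3]$.

From now on we work on $\Omega_r$. Because $r>s$,
\begin{equation}\label{bias}
  \sum_{j=r+1}^m\sigma_j^2x_j^2\le\sigma_r^2\sum_{j=r+1}^mx_j^2\le r\delta^2 .
\end{equation}
For $r\le l\le m$ it follows that
\begin{equation}\label{err}
  \|f_l^\delta-\Pi f^\dagger\|^2
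  =\delta^2\sum_{j=1}^l\frac{z_j^2}{\sigma_j^2}+\sum_{j=l+1}^mx_j^2
  \le\Bigl(\frac{37}{36}\,l+r\Bigr)\frac{\delta^2}{\sigma_l^2}.
\end{equation}
Next let $r\le a$ and $2a\le b\le m$. Then
$|S_b-S_a-(b-a)|\le\frac{a+b}{36}\le\frac{b-a}{12}$. So the root mean square of
the $z_j$ on $a<j\le b$ lies between $\sqrt{11/12}$ and $\sqrt{13/12}$, and thus
within $1/23$ of $1$. By \eqref{bias} and the triangle inequality,
\begin{equation}\label{flat}
  \Bigl|\frac{\rho(a,b)}\delta-1\Bigr|\le\frac1{23}+\sqrt{\frac r{b-a}} .
\end{equation}
Now write $k:=\kg$. All we use about $k$ is that $k\le m/2$ and
$\Psi(k)\le\Psi(r)$.

\medskip\noindent
i) \emph{Let $k\ge r$.} Suppose that $k\ge72r$. Then \eqref{flat} applies to the
blocks $(r,k]$ and $(k,m]$, and for both its right-hand side is at most
$1/23+1/\sqrt{71}<1/6$. Therefore
\[
  \frac{\rho(r,k)^2}{\rho(k,m)^2}\le\Bigl(\frac{7/6}{5/6}\Bigr)^2
  =\frac{49}{25}<2 ,
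\]
and \eqref{test} gives $\Psi(r)<\Psi(k)$, a contradiction. Hence $k<72r$, and
\eqref{err} yields
$\|f_k^\delta-\Pi f^\dagger\|\le\sqrt{75r}\,\delta/\sigma_k$.

\medskip\noindent
ii) \emph{Let $k<r$.} By \eqref{test}, and by \eqref{flat} for the block $(r,m]$,
\[
  \rho(k,r)^2\le3\rho(r,m)^2\le3\bigl(2+\tfrac1{23}\bigr)^2\delta^2\le16\delta^2 .
\]
Thus $\|f_k^\delta-f_r^\delta\|^2=\sum_{j=k+1}^ry_j^2/\sigma_j^2
\le16r\delta^2/\sigma_r^2$. Together with \eqref{err} for $l=r$, this yields
$\|f_k^\delta-\Pi f^\dagger\|\le(4+2)\sqrt r\,\delta/\sigma_r$.

\medskip
In both cases the error is at most $9\sqrt r\,\delta/\sigma_{\min\{72r,m\}}$, and
Proposition \ref{doob} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{corJK}}

Let $N$ and $n$ be the rounded values of $s/\varepsilon^2$ and
$\frac23\frac\varepsilon{1+\varepsilon}t$. We may assume $N\le m$. Take
$r:=s+1\le2s$. Then $72r\le144s\le N\le m$ and $n\le t<r$, so Theorem \ref{main}
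applies. It implies \eqref{JKbound}, because
\[
  9\sqrt r\le13\sqrt s\le L_s\sqrt s,\qquad \sigma_{72r}\ge\sigma_N,\qquad
  p_{1/12}(n)\le p_\varepsilon(n).
\]
Here we used $L_s\ge12+6$. \qed

\begin{remark}\label{rem}
If one sets $\sigma_j:=\sigma_m$ for $j>m$ instead, the same choice of $r$ proves
\eqref{JKbound} for all $s<\lfloor m/2\rfloor$. At $s=\lfloor m/2\rfloor$ no
finite bound can hold uniformly in $f^\dagger$. Indeed, for
$f^\dagger=Av_{\lfloor m/2\rfloor+1}$ and all large $A$, both oracles equal
$\lfloor m/2\rfloor$, while every $f_k^\delta$ with $k\le m/2$ has error at least
$A$.
\end{remark}

\subsection{Proof of Corollary \ref{corOr}}

We have $\E\|f_k^\delta-\Pi f^\dagger\|^2
=\delta^2\sum_{j=1}^k\sigma_j^{-2}+\sum_{j=k+1}^mx_j^2$. For $k>s$ the first term
is at least $\delta^2C_q^{-1}\sum_{j=1}^sj^q$. For $k\le s$ the second term is at
least $s\delta^2/\sigma_s^2$, by the definition of $s$. So for every $k$,
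\[
  \E\|f_k^\delta-\Pi f^\dagger\|^2\ge\frac{\delta^2s^{q+1}}{(q+1)C_q}.
\]
By Theorem \ref{main} with $n=r=s+1\le2s$, with the stated probability
\[
  \|f^\delta_{\kg}-\Pi f^\dagger\|^2\le\frac{162\,s\,\delta^2(144s)^q}{c_q}
  \le L\min_{0\le k\le m}\E\|f_k^\delta-\Pi f^\dagger\|^2 .
\]
Add $\|f^\dagger-\Pi f^\dagger\|^2$ to both sides, and use orthogonality and
$L\ge1$. \qed

\section{Concluding remarks}

The error bound of Jahn and Kirilin follows from the single comparison
$\Psi(\kg)\le\Psi(r)$, read through the identity \eqref{test}. The solution
enters only through the tail bound \eqref{bias}, which explains why no
self-similarity condition is required. The constants were chosen for easy
verification and are not optimal.

\paragraph{Future work.} The identity \eqref{test} relies on the estimators being
nested projections. It would be useful to find a counterpart for Tikhonov
regularization. One may also ask how far the moment condition in Proposition
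\ref{fourth} below can be weakened.

\appendix
\section*{Appendix}
\section{Noise that is not i.i.d.\ in the singular basis}

The proofs above do not depend on this appendix. Here we drop \eqref{noise} and
keep only that the $\varepsilon_i$ are i.i.d.\ with mean zero and variance one.

In this generality \eqref{JKbound} can fail. Let $X=Y=\ell^2$ with standard basis
$(e_j)$, let $Ke_j=e_j/j$, and let $P_mg=\sum_{j=1}^mg_ju_j$, where $(u_j)$ is an
orthonormal basis of $\R^m$ with $u_1=m^{-1/2}(1,\dots,1)$. Take $\delta=1$ and
$f^\dagger=400e_{40}$, so that $s=t_m^\delta=39$. Take $t=39$,
$\varepsilon=1/12$, and let the $\varepsilon_i$ be uniform random signs. Then
$p_\varepsilon\equiv0$, so for $m\ge144\cdot39$ the inequality \eqref{JKbound}
asserts an almost sure, finite error bound that does not depend on $m$. However,
with probability $2^{-m}$ all signs are positive. In that case $y_1=\sqrt m$,
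$y_{40}=10$, and all other $y_j$ vanish. Hence $\kg\ge40$ and the error equals
$\sqrt m$, which exceeds the bound for large $m$.

Our proof used \eqref{noise} only in Proposition \ref{doob}. If the noise has a
fourth moment, that proposition has the following substitute.

\begin{proposition}\label{fourth}
Let $\mu:=\E\varepsilon_1^4<\infty$. For every orthonormal basis $(u_j)$ and
$1\le r\le m$ we have $\Prob(\Omega_r)\ge1-C\mu/r$, with an absolute constant
$C$. Consequently, Theorem \ref{main} holds without \eqref{noise} if
$p_{1/12}(n)$ is replaced by $C\mu/r$.
\end{proposition}

\begin{proof}
We have $S_l=\sum_{i,j}Q_{ij}\varepsilon_i\varepsilon_j$, where $Q$ is an
orthogonal projection of rank $l$. Thus $\E S_l=l$ and
\[
  \operatorname{Var}S_l=(\mu-1)\sum_iQ_{ii}^2+2\sum_{i\ne j}Q_{ij}^2\le2\mu l .
\]
Put $\eta:=1/80$, $l_0:=r$ and $l_{i+1}:=\min\{\lceil(1+\eta)l_i\rceil,m\}$,
stopping when $m$ is reached. Then $\sum_i1/l_i\le81/r+1/m\le82/r$. By
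Chebyshev's inequality, $|S_{l_i}-l_i|\le\eta l_i$ holds for all $i$ with
probability at least $1-164\mu/(\eta^2r)$. An integer $l$ with $l_i<l<l_{i+1}$
satisfies $l\le(1+\eta)l_i$ and $l_{i+1}\le(1+\eta)l$. On the same event,
therefore,
\[
  \frac{35}{36}\,l\le\frac{1-\eta}{1+\eta}\,l\le S_{l_i}\le S_l\le S_{l_{i+1}}
  \le(1+\eta)^2l\le\frac{37}{36}\,l .\qedhere
\]
\end{proof}

\end{document}
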